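# Sharp Probe Complexity of Covariance-Whitened Derivative Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Tucker tensor train Taylor series (T4S) learns derivative tensors from forward and reverse probes in random, repeated directions. How many probes this task requires was left open. We determine the minimax number for the class covered by the T4S error bounds: derivatives of fixed order $k\ge2$ and induced norm at most one, whitened by an operator with eigenvalues $i^{-\beta}$, $\beta>1/2$. Let $M$ be the output dimension, $\epsilon$ a small target error in the induced norm, and $\rho=\epsilon^{-1/\beta}$. Every algorithm needs on the order of $M\rho^{1-1/k}$ probes if $M\le\rho^{1/k}$, and $\rho(\log\rho)^{k-1}$ probes if $M\ge\rho^{2/k}$, with an explicit transition in between. The bound allows adaptive and asymmetric probes, yet independent directionally symmetric probes attain it up to a factor depending only on $k$ and $\beta$. If the reverse probes are omitted from these random data, the optimal number rises to order $\rho^{1+(k-1)/(2\beta k+1)}$ for every $M$. The results concern exact probes and are worst case over the input dimension. The matching estimators are not computationally efficient.

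## 1 Introduction

A Taylor surrogate for an implicit simulator is built from derivative tensors that are too large to form. What can be computed is a *probe*, the contraction of such a tensor with vectors in every index but one. A forward probe leaves the output index open and requires linearized state solves. A reverse probe leaves an input index open and also requires adjoint solves.

Alger, Christierson, Chen and Ghattas (2026) observed that probes are much cheaper when all input directions coincide. Their T4S method fits Tucker tensor trains to these *directionally symmetric* probes, taken in random directions. Their Theorem 14 and Corollary 15 show that accurate low-rank representations exist when the unwhitened derivative is bounded and the covariance spectrum decays. They list recovery from finitely many probes as an open problem.

This paper asks how far the training data of T4S can be improved. One could choose directions adaptively, pay for asymmetric probes, or drop the adjoint solves. For fixed order and power-law spectra, we show that the first two changes reduce the minimax number of probes by at most a constant factor. The third increases it by a power of the accuracy.

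The closest earlier result concerns linear problems. Hinrichs et al. (2021) showed that Gaussian measurements of an ellipsoid with semi-axes $i^{-\beta}$, $\beta>1/2$, are as good as optimal measurements. For $k=1$, this implies that $O(\rho)$ random forward probes suffice. Many further instances of near-optimal random sampling are known (Sonnleitner and Ullrich, 2023), including mean-square recovery of Hilbert-valued holomorphic maps (Adcock et al., 2023). Our forward-only lower bound shows that this behavior ends at $k=2$ for derivative tensors in the induced norm. The reason is that a tensor of induced norm one can have a large Hilbert–Schmidt norm, and its unresolved entries then act as noise.

Two-sided sketches are standard for matrices (Tropp et al., 2017), and Boullé et al. (2024) study what can be learned about a linear operator without its adjoint. For tensors, Alger et al. (2020) construct tensor trains from asymmetric probes, Kızıldağ (2025) studies recovery of low-rank tensors from symmetric rank-one measurements, and Meyer et al. (2025) prove lower bounds for Kronecker matrix-vector queries that are exponential in the order. Gaussian tensor priors also appear in the work of Liu (2026) on Lipschitz operators. To our knowledge, none of these works determines the rates obtained here.

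### 1.1 Contributions

Throughout, $k\ge2$ and $\beta>1/2$ are fixed, $\epsilon$ is small, and $\rho=\epsilon^{-1/\beta}$.

**A lower bound for all probing algorithms.** Up to constants, induced-norm error $\epsilon$ requires

$$
\begin{cases}
M\rho^{1-1/k}, & M\le\rho^{1/k},\\
\rho\,\big(1+\log_2(M^k/\rho)\big)^{k-1}, & \rho^{1/k}\le M\le\rho^{2/k},\\
\rho\,(1+\log_2\rho)^{k-1}, & M\ge\rho^{2/k}
\end{cases}
\tag{1}
$$

probes, however they are chosen (Proposition 4).

**Optimality of random symmetric probes.** Independent pairs of symmetric forward and reverse probes attain (1), including its logarithms (Proposition 9). The main tool is a dimension-free estimator that turns a root-mean-square bound $\sigma$ into an induced-norm error $O(\sigma/\sqrt m)$ using $O(m)$ probes (Proposition 6).

**The cost of omitting one kind of probe.** With random symmetric forward probes alone, the optimal count has order $\rho^{1+\eta}$, where

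$$
\eta=\frac{k-1}{2\beta k+1}.
$$

This holds even for scalar outputs (Propositions 5 and 10). With reverse probes alone, the count grows at least linearly in $M$.

Theorem 11 collects these results.

## 2 Problem setting

> **Probe complexity problem.** Given the covariance and a bound on the unwhitened derivative, find the least number of probes from which the whitened derivative can be estimated to a prescribed accuracy, uniformly in the input dimension.

### 2.1 Setting

For a multilinear map $A$, the induced norm $\|A\|$ is the supremum of $\|A(v_1,\dots,v_j)\|$ over unit vectors. The Hilbert–Schmidt norm $\|A\|_{\rm HS}$ is the Euclidean norm of its array. We identify a vector-valued map with the scalar form $\langle v_0,A(v_1,\dots,v_j)\rangle$. The letters $c$ and $K$ denote positive constants that depend only on $k$ and $\beta$ and may change between occurrences. The relation $\asymp$ hides such constants, and $[n]=\{1,\dots,n\}$.

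Let $C=\operatorname{diag}(i^{-\beta})_{i=1}^N$, and define

$$
\mathcal F_j=\big\{B(C\,\cdot,\dots,C\,\cdot)\;:\;B:(\mathbb R^N)^j\to\mathbb R^M\text{ symmetric and multilinear},\ \|B\|\le1\big\}.
$$

The set $\mathcal F_0$ is the unit ball of $\mathbb R^M$. If $f(x)=q(\theta_0+Cx)$ and $\|D^kq(\theta_0)\|\le1$, then $D^kf(0)\in\mathcal F_k$.

Conversely, every member of $\mathcal F_k$ arises from the state equation $u=B(\theta-\theta_0,\dots,\theta-\theta_0)/k!$ with output $q=u$. All other derivatives of this map vanish at $\theta_0$, so our lower bounds persist if other orders may be probed too.

We write $p_F(x)=F(x,\dots,x)$, and $\|p\|_2^2=\mathbb E\|p(x)\|^2$ for $x\sim N(0,I_N)$.

### 2.2 Probe models

A forward probe returns $F(x_1,\dots,x_k)\in\mathbb R^M$. A reverse probe returns $\omega^TF(x_1,\dots,x_{k-1},\cdot)\in\mathbb R^N$.

**Definition 1 (Probe complexity).** An algorithm *attains accuracy $\epsilon$* if, for each $F\in\mathcal F_k$, it returns a multilinear map $\widehat F$ with $\|F-\widehat F\|\le\epsilon$ with probability at least $3/4$. Algorithms are measurable and may be randomized. Each of the following is the least $m$ for which accuracy $\epsilon$ is attainable for every $N$ from the stated data.

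- $m_{\rm any}$: $m$ forward or reverse probes, with arbitrary, adaptively chosen vectors.
- $m_{\rm rev}$: the same, with reverse probes only.
- $m_{\rm sym}$: $m$ independent standard Gaussian pairs $(x,\omega)$, each with the two probes $F(x,\dots,x)$ and $\omega^TF(x,\dots,x,\cdot)$.
- $m_{\rm fwd}$: $m$ independent standard Gaussian vectors $x$, each with the probe $F(x,\dots,x)$.

The third model is the T4S training data, drawn in the full space. Normalizing the directions, as T4S does, changes nothing, because probes are homogeneous and the algorithm can draw the lengths itself.

To express (1) in one formula, put $\mu=k\log_2M$ and, for $t\ge0$,

$$
\nu(t)=\min\{t,(\mu-t)_+\},\qquad d(t)=2^t\,(1+\nu(t))^{k-1}\,2^{-(t-\mu)_+/k}.
$$

Then (1) equals $d(\log_2\rho)$, and $d\ge1$. Since $\nu$ is nonnegative and $1$-Lipschitz, and $k\ge2$,

$$
2^{h/2}(1+h)^{1-k}\le\frac{d(t+h)}{d(t)}\le2^h(1+h)^{k-1},\qquad h\ge0.
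\tag{2}
$$

## 3 Preliminaries

This section collects facts about tensor norms and Gaussian polynomials, and shows where the function $d$ comes from.

### 3.1 Tensor background

A *fiber* of an array is the vector obtained by fixing all indices but one.

**Lemma 2 (Standard estimates).** *Consider multilinear forms on at most $k+1$ Euclidean spaces, each of dimension at most $n$.*

*(a) If a set of entries of $A$ is covered by $r$ fibers, the sum of their squares is at most $r\|A\|^2$.*

*(b) There is a set $\mathcal N$ of at most $e^{Kn}$ tuples of unit vectors such that $\|A\|\le2\max_{v\in\mathcal N}|A(v)|$ for all $A$.*

*(c) A standard Gaussian element $G$ of any subspace of these forms satisfies $\|G\|\le K\sqrt n$ with probability at least $0.99$.*

*(d) Suppose a Gaussian vector has $r\ge1$ covariance eigenvalues that are at least $\sigma^2$. Then its distance from any fixed point exceeds $c\sigma\sqrt r$ with probability at least $0.99$.*

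*Proof.* Every fiber has length at most $\|A\|$, which gives (a). For (b), take a $1/(2k+2)$-net of each sphere and replace the arguments one at a time. Each $G(v)$ has variance at most one, so (c) follows from (b) and a union bound. For (d), project onto the $r$ eigenvectors. The maximum density times the volume of a ball of radius $c\sigma\sqrt r$ is at most $(c\sqrt e)^r$. ∎

### 3.2 Dyadic blocks

For $l\in\mathbb N_0^j$, *block $l$* consists of the input indices $\alpha$ with $2^{l_i}\le\alpha_i<2^{l_i+1}$ for all $i$. When $j<k$ we pad $l$ with zeros to length $k$. Put

$$
|l|=\sum_il_i,\qquad l^*=\max_il_i,\qquad\Delta(l)=l^*-|l|/k\ge0.
$$

If $|l|=u$ and $\Delta(l)\le h$, then every $l_i$ lies in $[u/k-(k-1)h,\,u/k+h]$. Hence

$$
\#\{l:|l|=u,\ \Delta(l)\le h\}\le(1+\min\{u,kh\})^{k-1}.
\tag{3}
$$

Let $A\in K\mathcal F_j$, and let $A_{[l]}$ be its restriction to block $l$. Then $\|A_{[l]}\|\le\min\{\|A\|,K2^{-\beta|l|}\}$. The block is covered by $2^{|l|}$ output fibers. It is also covered by $M2^{|l|-l^*}$ fibers along its longest input side. Lemma 2(a) gives

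$$
\|A_{[l]}\|_{\rm HS}^2\le\min\{\|A\|,K2^{-\beta|l|}\}^2\;2^{|l|}\min\{1,M2^{-l^*}\}.
\tag{4}
$$

**Lemma 3 (Energy of a small whitened tensor).** *If $0\le j\le k$, $A\in K\mathcal F_j$, and $\|A\|\le K2^{-\beta t}$, then $\|A\|_{\rm HS}^2\le K2^{-2\beta t}d(t)$.*

*Proof.* Fix $u$ and put $a=(\mu-u)/k$. If $|l|=u$, then $M2^{-l^*}=2^{a-\Delta(l)}$. By (3),

$$
\sum_{|l|=u}\min\{1,2^{a-\Delta(l)}\}\le
\begin{cases}K2^a,&a\le0,\\ K(1+\min\{u,a\})^{k-1},&a>0.\end{cases}
$$

In both cases the right side is at most $K2^{-u}d(u)$. Summing (4) yields

$$
\|A\|_{\rm HS}^2\le K\sum_{u\ge0}2^{-2\beta\max\{t,u\}}d(u).
$$

The claim follows from (2) and $2\beta>1$. ∎

### 3.3 Hermite expansions

We use the following standard facts (Janson, 1997). Let $H_j(x)$ be the symmetric $j$-linear form with $H_j(x)(v,\dots,v)=\mathrm{He}_j(\langle x,v\rangle)$ for unit $v$, where $\mathrm{He}_j$ is the monic Hermite polynomial. A polynomial $p:\mathbb R^N\to\mathbb R^M$ of degree at most $k$ has a unique expansion $p(x)=\sum_{j=0}^k\langle A_j,H_j(x)\rangle$. Here $A_j=A_j[p]$ is a symmetric $\mathbb R^M$-valued tensor, and the bracket contracts the input indices. Moreover,

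$$
\|p\|_2^2=\sum_jj!\,\|A_j\|_{\rm HS}^2,\qquad
\mathbb E\|Dp(x)\|_{\rm HS}^2\le k\|p\|_2^2.
\tag{5}
$$

Define the norm $\|p\|_*=\max_j\|A_j[p]\|$.

For a symmetric $k$-linear map $F$, the only nonzero coefficients of $p_F$ are

$$
A_{k-2i}[p_F]=\frac{k!}{2^i\,i!\,(k-2i)!}\operatorname{tr}^iF,
$$

where $\operatorname{tr}$ contracts two input indices. In particular, $A_k[p_F]=F$. If $F=B(C\cdot,\dots,C\cdot)$, then $\operatorname{tr}F$ is the whitened form of $\sum_ii^{-2\beta}B(e_i,e_i,\cdot,\dots,\cdot)$. Since $\sum_ii^{-2\beta}<\infty$,

$$
F\in\mathcal F_k\quad\Longrightarrow\quad A_j[p_F]\in K\mathcal F_j\ \text{ for all }j\le k.
\tag{6}
$$

Finally, hypercontractivity states that a scalar or vector polynomial $z$ of degree at most $k$ in Gaussian variables satisfies

$$
(\mathbb E\|z\|^r)^{1/r}\le(r-1)^{k/2}(\mathbb E\|z\|^2)^{1/2},\qquad r\ge2.
\tag{7}
$$

## 4 Lower bounds

Both lower bounds use a Gaussian prior on $F$, as in average-case complexity theory (Traub et al., 1988). We show that, with probability at least $0.9$, the random tensor lies in $\mathcal F_k$ and the algorithm makes a large error. By averaging, the algorithm then makes that error with probability at least $0.9$ on some fixed member of $\mathcal F_k$.

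### 4.1 Arbitrary probes

**Proposition 4 (Lower bound for adaptive probing).** *Let $t\ge0$ and $N\ge\max\{M,2^{t/k}\}$. For every algorithm using at most $c\,d(t)$ probes, there is an $F\in\mathcal F_k$ such that, with probability at least $0.9$,*

$$
\|F-\widehat F\|\ge c2^{-\beta t}
\qquad\text{and}\qquad
\|p_F-p_{\widehat F}\|_2\ge c2^{-\beta t}\sqrt{d(t)}.
$$

*The first conclusion also holds for algorithms using at most $cM2^{t(1-1/k)}$ reverse probes and no forward probes.*

*Proof.* Symmetrizing $\widehat F$ leaves $p_{\widehat F}$ unchanged and does not increase the induced error, so we assume $\widehat F$ is symmetric. Part 1 treats a general support for the prior, and Part 2 chooses the support.

**Part 1.** Let $\mathcal A\subset[n]^k$ be nonempty and invariant under permutations, with $\prod_i\alpha_i\le2^t$ on $\mathcal A$. Assume that $n\le M$ or $\mathcal A=[n]^k$. Put

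$$
b=\max\{n,M\},\qquad r=M|\mathcal A|/b.
$$

Then $\mathcal A\times[M]$ is covered by $r$ fibers. These are output fibers if $n\le M$, and input fibers otherwise.

Let $\mathcal V$ be the space of arrays that are symmetric in their inputs and supported on $\mathcal A\times[M]$. Its dimension is at least $rb/k!$. Draw a standard Gaussian $G\in\mathcal V$, and set

$$
B=G/(K\sqrt b),\qquad F=B(C\cdot,\dots,C\cdot).
$$

By Lemma 2(c), $F\in\mathcal F_k$ with probability at least $0.99$.

A forward probe evaluates $M$ linear functionals of $G$. A reverse probe evaluates at most $n$ nonzero ones. Suppose the algorithm evaluates at most $\frac12\dim\mathcal V$ functionals in total, and fix its random seed. Each functional is determined by earlier answers. By induction on the functionals, the conditional law of $G$ is a translate of the standard Gaussian on their common kernel.

Apply Lemma 2(d) to this law. Whitening multiplies each entry in $\mathcal A\times[M]$ by at least $2^{-\beta t}$. Therefore, with probability at least $0.99$,

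$$
\sum_{\alpha\in\mathcal A}\|(F-\widehat F)(e_{\alpha_1},\dots,e_{\alpha_k})\|^2
\ge c2^{-2\beta t}\,\frac{\dim\mathcal V}{b}\ge c2^{-2\beta t}r.
$$

Lemma 2(a) now gives $\|F-\widehat F\|\ge c2^{-\beta t}$, and (5) gives $\|p_F-p_{\widehat F}\|_2\ge c2^{-\beta t}\sqrt r$. The argument applies to any $r/(2k!)$ probes, and to any $M|\mathcal A|/(2k!\,n)$ reverse probes.

**Part 2.** Put $a=2^{t/k}$. The choice $n=\lfloor a\rfloor$, $\mathcal A=[n]^k$ proves the statement about reverse probes. If $t\ge\mu$, the same choice has $n\ge M$ and $r=Mn^{k-1}\ge c\,d(t)$.

If $t<\mu$, take $n=M$ and $\mathcal A=\{\alpha\in[M]^k:\prod_i\alpha_i\le2^t\}$, so that $r=|\mathcal A|$. If $\nu(t)<2k^2$, the cube $[\lfloor a\rfloor]^k\subset\mathcal A$ already has at least $c\,d(t)$ points.

Otherwise, let $h=2^{\nu(t)/k^2}\ge4$. The definition of $\nu$ gives $ah\le M$ and $ah^{1-k}\ge1$. For any integers $\alpha_1,\dots,\alpha_{k-1}\in[a,ah]$, the upper limit $2^t/\prod_{i<k}\alpha_i$ for $\alpha_k$ therefore lies in $[1,M]$. Hence

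$$
|\mathcal A|\ge2^{t-1}\Big(\sum_{a\le i\le ah}\frac1i\Big)^{k-1}
\ge2^{t-1}\big(\ln(h/2)\big)^{k-1}\ge c\,d(t).\qquad∎
$$

### 4.2 Random forward probes

**Proposition 5 (Lower bound without reverse probes).** *Let $n\ge K$ be an integer and let $N\ge k+kn$. For every algorithm using $m\le cn^{1+\eta}$ symmetric forward probes at independent standard Gaussian vectors, there is an $F\in\mathcal F_k$ such that $\|F-\widehat F\|\ge cn^{-\beta}$ with probability at least $0.9$.*

The idea is to hide one fiber of length $n$ behind a cube of side $h$. The class permits random entries of size $n^{-\beta-1/2}$ on the fiber and $h^{-k\beta-1/2}$ on the cube. When these sizes agree, random forward probes cannot locate the fiber until their number is comparable to $h^k$.

*Proof.* We use only the first output coordinate.

**Part 1 (The prior).** Put $h=\lfloor n^{(2\beta+1)/(2\beta k+1)}\rfloor$, so that $h^k\asymp n^{1+\eta}$. Let $S=\{k,\dots,k+n-1\}$. Split $\{k,\dots,k+kh-1\}$ into sets $J_1,\dots,J_k$ of size $h$. Let $F$ be the symmetric form with

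$$
p_F(x)=x[1]\cdots x[k-1]\,\langle a,x_S\rangle+g(x_{J_1},\dots,x_{J_k}),
$$

where $a\in\mathbb R^n$ and $g\in(\mathbb R^h)^{\otimes k}$ have independent $N(0,\sigma^2)$ entries. By Lemma 2(c), with probability at least $0.98$,

$$
\|F(C^{-1}\cdot,\dots,C^{-1}\cdot)\|
\le K\big(n^\beta\|a\|+h^{k\beta}\|g\|\big)\le K\sigma n^{\beta+1/2}.
$$

We choose $\sigma=cn^{-\beta-1/2}$ so that $F\in\mathcal F_k$ on this event.

Given the directions $x^{(1)},\dots,x^{(m)}$, the data are $y=\Phi a+\Psi g$. The rows of these matrices are

$$
\Phi_s=\zeta_s\,x^{(s)}_S,\qquad
\Psi_s=x^{(s)}_{J_1}\otimes\dots\otimes x^{(s)}_{J_k},\qquad
\text{where }\ \zeta_s=x^{(s)}[1]\cdots x^{(s)}[k-1].
$$

**Part 2 (The rows of $\Psi$ are separated).** This step is a Gaussian case of the distance estimates of Vershynin (2020), and we include the argument. Put $\Lambda=(\sqrt h/2)^k$ and assume $m\le\Lambda^2/800$. Fix $s$, condition on the other rows of $\Psi$, and let $P$ be the orthogonal projector onto their span.

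Write $\Psi_s=\xi_1\otimes\dots\otimes\xi_k$, and let $\bar\xi_i$ be the nearest point to $\xi_i$ in the ball of radius $2\sqrt h$. The function

$$
\varphi=\|P(\bar\xi_1\otimes\dots\otimes\bar\xi_k)\|
$$

is Lipschitz in $(\xi_1,\dots,\xi_k)$ with constant $\sqrt k(2\sqrt h)^{k-1}$. Also $\varphi\le\|P\Psi_s\|$, so $\mathbb E\varphi\le\sqrt m\le\Lambda/4$.

By Gaussian concentration, outside an event of probability $Ke^{-ch}$, we have $\varphi\le\Lambda/2$ and $\sqrt h/2\le\|\xi_i\|\le2\sqrt h$ for all $i$. In that case $\|\Psi_s\|\ge\Lambda$ and $\|P\Psi_s\|=\varphi$, so $\|(I-P)\Psi_s\|\ge\Lambda/2$.

Let $\mathcal E$ be the event that every row has distance at least $\Lambda/2$ from the span of the others. A union bound gives $\mathbb P(\mathcal E)\ge0.99$ for $n\ge K$. The diagonal entries of an inverse Gram matrix are the reciprocals of the squares of these distances. Thus, on $\mathcal E$,

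$$
(\Psi\Psi^T)^{-1}[s,s]\le4/\Lambda^2.
$$

**Part 3 (The posterior).** On $\mathcal E$, put $W=\Phi^T(\Psi\Psi^T)^{-1}\Phi$. Given the directions and $y$, the vector $a$ is Gaussian with covariance $\sigma^2(I+W)^{-1}$.

Since $k\ge2$, the variables $\zeta_s$ are independent and centered, with variance one. They are also independent of $\Psi$ and of the vectors $x_S^{(s)}$. Averaging over them removes the off-diagonal terms in the trace:

$$
\mathbb E[\mathbf 1_{\mathcal E}\operatorname{tr}W]
=\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_s(\Psi\Psi^T)^{-1}[s,s]\,\|x_S^{(s)}\|^2\Big]
\le\frac{4mn}{\Lambda^2}\le\frac n{200}.
$$

With probability at least $0.98$, therefore, $\mathcal E$ holds and $\operatorname{tr}W\le n/2$. At least $n/2$ eigenvalues of the posterior covariance are then at least $\sigma^2/2$.

The entries of $a$ are $k!\,F(e_1,\dots,e_{k-1},e_i)$, $i\in S$, and they lie on one fiber. Lemma 2(a) and (d) give

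$$
\|F-\widehat F\|\ge c\sigma\sqrt n\ge cn^{-\beta}
$$

with conditional probability at least $0.99$. The excluded events have total probability less than $0.1$. ∎

## 5 Matching upper bounds

The argument alternates between two norms. Lemma 3 shows that a whitened residual with small induced norm has small mean square. Proposition 6 below shows that fresh probes turn a small mean square into a still smaller induced norm. Repeating these two steps attains the lower bound.

### 5.1 A dimension-free estimator

**Proposition 6 (From mean square to induced norm).** *Let $p:\mathbb R^N\to\mathbb R^M$ be an unknown polynomial of degree at most $k$, and let $0<\delta<1$.*

*(a) From the values $p(x)$ and $Dp(x)^T\omega$ at $2m$ independent standard Gaussian pairs, one can construct $\widehat p$ such that, with probability at least $1-\delta$,*

$$
\|p-\widehat p\|_*\le\frac{K\|p\|_2}{\delta\sqrt m}.
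$$

*(b) Let $n\le m$ be a power of two, and let $\Sigma=\mathbb E\,p(x)p(x)^T$. From the values $p(x)$ alone, one can estimate the restriction of $A_k[p]$ to the first $n$ input coordinates with induced error at most*

$$
K\sqrt{(n\|\Sigma\|+\operatorname{tr}\Sigma)/m},
$$

*with probability at least $0.9$.*

For $p=p_F$, the vector $Dp(x)^T\omega$ is $k$ times the symmetric reverse probe. The estimator in (a) orders the directions in each mode by their observed energy and splits the tensor into dyadic pieces. Each piece is estimated from the probe that leaves its largest mode open.

We need two lemmas, both proved in Appendix A. The first is a median-of-means estimate of the kind developed for general norms by Lugosi and Mendelson (2019); see Oliveira et al. (2026) for robust estimation of moment tensors. The second rests on the small-ball method of Mendelson (2015) and an inequality of Rudelson (1999).

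**Lemma 7 (Estimating one piece).** *Let $Z$ be a random multilinear form on at most $k+1$ spaces of dimension at most $n$. Suppose $\mathbb EZ(v)^2\le\sigma^2$ for all tuples $v$ of unit vectors. For $u\ge1$, there is an estimator of $\mathbb EZ$ from $m$ independent copies whose induced error is at most $K\sigma\sqrt{un/m}$ with probability at least $1-e^{-un}$. It does not require knowledge of $\sigma$.*

**Lemma 8 (Empirical second moments).** *Let $z$ be a vector polynomial of degree at most $k$ in Gaussian variables. Let $\Sigma=\mathbb Ezz^T$, and let $\widehat\Sigma$ be the average of $m$ independent copies of $zz^T$.*

*(a) With probability at least $1-e^{-cm}$, we have $\Sigma\preceq K\big(\widehat\Sigma+m^{-1}(\operatorname{tr}\Sigma)I\big)$.*

*(b) Put $L=\lfloor\log_2m\rfloor$. Let $P_l$ project onto the leading $2^l$ eigenvectors of $\widehat\Sigma$, or onto all of them if there are fewer. Set $P_{-1}=0$, $Q_l=P_l-P_{l-1}$, and*

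$$
\sigma_l^2=\|Q_l\Sigma Q_l\|,\qquad\sigma_\infty^2=\|(I-P_L)\Sigma(I-P_L)\|.
$$

*For $0<\delta<1$, with probability at least $1-\delta$,*

$$
\sum_{l=0}^L2^l\sigma_l^2+m\sigma_\infty^2\le K\operatorname{tr}\Sigma/\delta.
$$

*(c) For $m\ge2$, we have $\mathbb E\|\widehat\Sigma\|\le2\|\Sigma\|+Km^{-1}(\log m)^{k+1}\operatorname{tr}\Sigma$.*

*Proof of Proposition 6.* Fix $j\le k$, and view $A=A_j[p]$ as a scalar form in $v=(v_0,\dots,v_j)$, where mode $0$ is the output.

**Part 1 (One unbiased estimator for each mode).** Put $y=p(x)$ and $\psi=Dp(x)^T\omega$. Define

$$
\begin{aligned}
Z_0(v)&=\tfrac1{j!}\langle v_0,y\rangle\,H_j(x)(v_1,\dots,v_j),\\
Z_i(v)&=\tfrac1{j!}\langle v_i,\psi\rangle\langle v_0,\omega\rangle\,H_{j-1}(x)(v_1,\dots,v_{i-1},v_{i+1},\dots,v_j),\qquad1\le i\le j.
\end{aligned}
$$

Hermite orthogonality gives $\mathbb EZ_0=A$. For $i\ge1$, averaging over $\omega$ replaces $\langle v_i,\psi\rangle\langle v_0,\omega\rangle$ by $\langle v_0,Dp(x)v_i\rangle$. The Hermite coefficient of order $j-1$ of this polynomial is $jA(v_0,v_i,\cdot,\dots,\cdot)$. Hence $\mathbb EZ_i=A$ as well.

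Let $\Sigma_0=\mathbb Eyy^T$, and let $\Sigma_i=\mathbb E\psi\psi^T$ for $i\ge1$. Both $y$ and $\psi$ have degree at most $k$ in $(x,\omega)$. By (5), $\operatorname{tr}\Sigma_i\le k\|p\|_2^2$. If all arguments have length at most one, Cauchy–Schwarz and (7) give

$$
A(v)^2\le\mathbb EZ_i(v)^2\le K\,v_i^T\Sigma_iv_i.
\tag{8}
$$

**Part 2 (Splitting the tensor).** Use the first $m$ samples to form the projectors of Lemma 8(b) for $y$ and for $\psi$, each with failure probability $\delta/3$. Denote the objects belonging to mode $i$ by $P_{i,l}$, $Q_{i,l}$ and $\sigma_{i,l}$. Condition on these samples, and define

$$
A^{i,l}(v)=A\big(P_{0,l-1}v_0,\dots,P_{i-1,l-1}v_{i-1},\;Q_{i,l}v_i,\;P_{i+1,l}v_{i+1},\dots,P_{j,l}v_j\big).
$$

Telescoping first in $i$ and then in $l$ gives

$$
\sum_{l=0}^L\sum_{i=0}^jA^{i,l}(v)=A(P_{0,L}v_0,\dots,P_{j,L}v_j).
$$

Remove the projectors on the right one at a time and use (8). This shows that the sum differs from $A$ by at most $K\sum_i\sigma_{i,\infty}$ in induced norm.

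**Part 3 (Estimating the pieces).** The piece $A^{i,l}$ is a form on spaces of dimension at most $2^l$. Apply Lemma 7 to the restriction of $Z_i$ to these spaces, using the other $m$ samples. By (8), its error satisfies

$$
\varepsilon_{i,l}\le K\sigma_{i,l}\sqrt{u2^l/m}
$$

except with probability $e^{-u2^l}$. With $u=K/\delta$, these probabilities sum over all $j$, $i$ and $l$ to at most $\delta/3$.

Extend each estimated piece by composing it with the same projectors, and let $\widehat A$ be their sum. For fixed $i$, the projectors $Q_{i,l}$ have orthogonal ranges. For unit arguments, therefore,

$$
\begin{aligned}
|(A-\widehat A)(v)|
&\le\sum_i\Big(\sum_l\varepsilon_{i,l}\|Q_{i,l}v_i\|+K\sigma_{i,\infty}\Big)\\
&\le\sum_i\Big(\Big(\sum_l\varepsilon_{i,l}^2\Big)^{1/2}+K\sigma_{i,\infty}\Big)
\le\frac{K\|p\|_2}{\delta\sqrt m}.
\end{aligned}
$$

The last step is Lemma 8(b). Symmetrize the input modes, which does not increase the error, and use the resulting tensors as the Hermite coefficients of $\widehat p$. This proves (a).

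**Part 4 (Forward data only).** Let $j=k$ and $n=2^t$. Restrict every input to the first $n$ coordinates. Split the output with the projectors $P_{0,t},Q_{0,t+1},\dots,Q_{0,L}$, and estimate every piece from $Z_0$. Take $u$ to be a large constant.

The first piece has squared error at most $Kn\|\Sigma\|/m$. Piece $l>t$ has squared error at most $K2^l\sigma_{0,l}^2/m$. The omitted part has norm at most $K\sigma_{0,\infty}$. The output ranges are orthogonal, so the total squared error is at most the sum of these squared errors. Lemma 8(b) gives (b). ∎

### 5.2 Forward and reverse probes

**Proposition 9 (Random symmetric probes attain the lower bound).** *Let $T\ge0$ be an integer. From at most $K\,d(T)$ independent Gaussian pairs of symmetric forward and reverse probes of $F\in\mathcal F_k$, one can construct $\widehat F\in\mathcal F_k$ such that, with probability at least $3/4$,*

$$
\|F-\widehat F\|\le K2^{-\beta T},\qquad
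\|p_F-p_{\widehat F}\|_2\le K2^{-\beta T}\sqrt{d(T)}.
$$

*Proof.* By (6), there is a constant $K_0$ with $\|p_F\|_*\le K_0$ on $\mathcal F_k$. Starting from $F_0=0$, we construct $F_t\in\mathcal F_k$ satisfying

$$
\|p_F-p_{F_t}\|_*\le K_02^{-\beta t}.
\tag{9}
$$

If (9) holds, then (6) allows us to apply Lemma 3 to each Hermite coefficient of the residual. By (5),

$$
\|p_F-p_{F_t}\|_2\le K2^{-\beta t}\sqrt{d(t)}.
\tag{10}
$$

For $t<T$, put $\delta_t=2^{-(T-t)/8}/50$ and $m_t=\lceil K_1d(t)/\delta_t^2\rceil$. Take $2m_t$ unused samples and subtract the probes of the known tensor $F_t$. Apply Proposition 6(a) to the residual. If the constant $K_1$ is large enough, then with conditional probability at least $1-\delta_t$,

$$
\|p_F-p_{F_t}-\widehat p\|_*\le\tfrac12K_02^{-\beta(t+1)}.
$$

Let $F_{t+1}$ minimize $\|p_{F'}-p_{F_t}-\widehat p\|_*$ over $F'$ in the compact set $\mathcal F_k$. Since $F$ is a candidate, the triangle inequality gives (9) at level $t+1$.

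The failure probabilities sum to less than $1/4$. By (2), $d(t)\le K2^{-(T-t)/3}d(T)$, so

$$
\sum_{t<T}2m_t\le K\,d(T)\sum_{h\ge1}2^{h/4-h/3}\le K\,d(T).
$$

Take $\widehat F=F_T$ and use (9) and (10). All directions can be drawn before any probe is evaluated. ∎

### 5.3 Forward probes alone

**Proposition 10 (The forward-only exponent is attained).** *Let $n=2^t$ for an integer $t\ge0$. From at most $Kn^{1+\eta}$ independent Gaussian symmetric forward probes of $F\in\mathcal F_k$, one can construct $\widehat F$ with $\|F-\widehat F\|\le Kn^{-\beta}$ with probability at least $3/4$.*

We first use least squares to remove the cubes that act as noise in Proposition 5. The index set is a variant of an energy-based sparse grid (Bungartz and Griebel, 2004). We then apply Proposition 6(b) to the residual.

*Proof.* **Part 1 (The regression space).** Put $\chi=2\beta+1/k>1$ and $T=(2\beta+1)t/\chi$, so that $2^T=n^{1+\eta}$. Call a block *retained* if

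$$
2\beta|l|+l^*=\chi|l|+\Delta(l)\le\chi T.
$$

Let $\mathcal P$ be the space of scalar polynomials of degree at most $k$ whose Hermite coefficients are supported on retained blocks. Grouping blocks by $h=\lfloor\Delta(l)\rfloor$ and using (3),

$$
\dim\mathcal P\le K\sum_{h\ge0}(1+h)^{k-1}2^{T-h/\chi}\le K2^T.
$$

Write $p_F=p_0+z$, where $p_0$ is the coordinatewise orthogonal projection onto $\mathcal P$. The Hermite coefficients of $z$ are those of $p_F$ on the discarded blocks. Let $\Sigma_z=\mathbb Ezz^T$.

For a unit vector $w$, apply (4)–(6) with $M=1$ to $\langle w,F\rangle$. This gives

$$
w^T\Sigma_zw\le K\sum_{l\text{ discarded}}2^{-(\chi-1)|l|-\Delta(l)}
\le K2^{-(\chi-1)T}\sum_{h\ge0}(1+h)^{k-1}2^{-h/\chi}.
$$

Thus $\|\Sigma_z\|\le K\sigma^2$, where $\sigma^2:=2^{-(\chi-1)T}=n^{\eta-2\beta}$.

Every discarded block has $|l|>t$, because $l^*\le|l|$. Using (4)–(6) again,

$$
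\operatorname{tr}\Sigma_z\le K\sum_{|l|>t}2^{(1-2\beta)|l|}\le Kn^{1-2\beta}(1+t)^{k-1}\le Kn\sigma^2.
$$

**Part 2 (Least squares).** Let $m=\lceil K_12^T\rceil$ for a large constant $K_1$. Fit each coordinate of $p_F$ in $\mathcal P$ by least squares on $m$ samples, obtaining $\widehat p_0$.

Apply Lemma 8(a) to the vector formed by an orthonormal basis of $\mathcal P$. With probability at least $0.95$, its empirical Gram matrix is at least $cI$. The polynomial $\langle w,\widehat p_0-p_0\rangle$ is the empirical orthogonal projection of $\langle w,z\rangle$ onto $\mathcal P$. On this event, therefore,

$$
\|\langle w,\widehat p_0-p_0\rangle\|_2^2\le Kw^T\widehat\Sigma_zw\qquad\text{for all }w.
$$

Since $z$ is orthogonal to $\mathcal P$, the second moment matrix $\Sigma$ of $p_F-\widehat p_0$ satisfies $\Sigma\preceq\Sigma_z+K\widehat\Sigma_z$.

Because $n\le m^{1/(1+\eta)}$, Lemma 8(c) gives $\mathbb E\|\widehat\Sigma_z\|\le K\sigma^2$. Markov's inequality now shows that, with total probability at least $0.9$,

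$$
n\|\Sigma\|+\operatorname{tr}\Sigma\le Kn\sigma^2.
$$

**Part 3 (Correction).** Apply Proposition 6(b) to $p_F-\widehat p_0$ with $2m$ new samples, and add back the corresponding restriction of $A_k[\widehat p_0]$. This estimates the restriction of $F$ to the first $n$ input coordinates with error at most

$$
K\sqrt{n\sigma^2/m}\le Kn^{-\beta}.
$$

That restriction differs from $F$ by at most $kn^{-\beta}$, as one sees by truncating the arguments one at a time. The total failure probability is at most $0.2$. ∎

## 6 Main theorem

**Theorem 11 (Probe complexity of whitened derivative tensors).** *Let $k\ge2$ and $\beta>1/2$. There is an $\epsilon_0=\epsilon_0(k,\beta)>0$ such that, for all $0<\epsilon\le\epsilon_0$ and all $M\ge1$, with $\rho=\epsilon^{-1/\beta}$,*

$$
m_{\rm any}\asymp m_{\rm sym}\asymp d(\log_2\rho),\qquad
m_{\rm fwd}\asymp\rho^{\,1+\frac{k-1}{2\beta k+1}},\qquad
m_{\rm rev}\ge cM\rho^{1-1/k}.
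$$

*Here $d(\log_2\rho)$ is the quantity in (1), and all constants depend only on $k$ and $\beta$.*

*Proof.* Apply Proposition 4 with $t=\log_2\rho-K$ and Proposition 9 with $T=\lceil\log_2\rho+K\rceil$. By (2), these shifts change $d$ by bounded factors. Together with $m_{\rm any}\le2m_{\rm sym}$, this proves the first and third statements. The second follows from Proposition 5 with $n=\lfloor c\rho\rfloor$ and Proposition 10 with $n$ the least power of two above $K\rho$. ∎

**Corollary 12 (Optimal error for a given budget).** *Let $k\ge2$, $\beta>1/2$ and $m\ge2$. Consider either $m$ arbitrary probes or $m$ random symmetric pairs. The least induced error that can be guaranteed on $\mathcal F_k$ with probability $3/4$, uniformly in $N$, has order*

$$
(M/m)^{\beta k/(k-1)}\quad\text{if }M\le m^{1/k},\qquad\qquad
m^{-\beta}(\log m)^{\beta(k-1)}\quad\text{if }M\ge m^{2/k}.
$$

*For every $M$, the least root-mean-square error $\|p_F-p_{\widehat F}\|_2$ has order $\sqrt m$ times the least induced error.*

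*Proof.* The function $d$ is continuous and unbounded with $d(0)=1$, so $d(t)=m$ for some $t$. Use Propositions 4 and 9 at levels $t+K$ and $\lfloor t-K\rfloor$, returning zero if the latter is negative. By (2), the two optimal errors have orders $2^{-\beta t}$ and $2^{-\beta t}\sqrt m$. In the first regime one may take $2^t=(m/M)^{k/(k-1)}$. In the second, there is a solution with $t\le\log_2m\le\mu/2$, and it satisfies $2^t\asymp m/(\log m)^{k-1}$. ∎

For example, take $k=3$ and $\beta=1$. Random symmetric pairs need on the order of $\epsilon^{-2/3}$ samples for a scalar output, and at most order $\epsilon^{-1}\log^2(1/\epsilon)$ for any output dimension. Random forward probes need order $\epsilon^{-9/7}$ in both cases.

The extra power $\rho^\eta$ in $m_{\rm fwd}$ is caused by the random directions. With chosen directions, polarization recovers $F(e_{\alpha_1},\dots,e_{\alpha_k})$ from $2^k$ symmetric forward probes. Recovering all blocks with $|l|\le t$ then takes at most $K2^t(1+t)^{k-1}$ probes and leaves error at most $\sum_{|l|>t}2^{-\beta|l|}\le K2^{-\beta t}(1+t)^{k-1}$. Thus $\rho$ chosen forward probes suffice, up to logarithmic factors.

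The theorem extends to eigenvalues bounded above and below by multiples of $i^{-\beta}$, since a bounded invertible diagonal factor can be absorbed into $B$. The constants then also depend on those multiples. The estimate of Proposition 9 lies in $\mathcal F_k$, so Theorem 14 of Alger et al. (2026) converts it to a Tucker tensor train, to any desired accuracy, without further probes.

## 7 Conclusion

We determined the minimax number of probes needed to learn a bounded derivative of fixed order under power-law whitening. On this class, the random symmetric forward and reverse probes used by T4S are optimal training data up to a constant factor, for every output dimension. Both kinds of probe are needed for this conclusion. Random forward probes alone lose a power of the accuracy, and reverse probes alone have a cost that grows without bound in the output dimension.

The results have three limitations. First, our estimators use exponentially large nets, and Proposition 9 optimizes over an induced-norm ball. We do not show that Riemannian least-squares fitting, or any polynomial-time method, attains the same rates. Second, we do not track the dependence of the constants on $k$. Third, the lower bounds concern worst-case tensors accessed through probes. They do not exclude savings from additional structure in a particular PDE, or from reusing its incremental state variables across different directions.

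## Appendix A. Additional proofs

*Proof of Lemma 7.* Let $b=\lceil K_1un\rceil$ for a large constant $K_1$. If $b>m$, return zero, whose error is at most $\sigma$. Otherwise, form $b$ disjoint groups of $\lfloor m/b\rfloor$ samples. For each $v$ in the net $\mathcal N$ of Lemma 2(b), let $\operatorname{med}(v)$ be a median of the group means of $Z(v)$.

By Chebyshev's inequality, each group mean is within $\tau=2\sigma\sqrt{2b/m}$ of $\mathbb EZ(v)$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be within $\tau$ with probability at most $e^{-b/8}$. All medians are therefore within $\tau$, except with probability $e^{Kn-b/8}\le e^{-un}$.

Choose a multilinear form $\widehat A$ minimizing $\max_{v\in\mathcal N}|\widehat A(v)-\operatorname{med}(v)|$. It is within $2\tau$ of $\mathbb EZ$ on $\mathcal N$, and hence within $4\tau$ in induced norm. ∎

*Proof of Lemma 8.* We may assume $\Sigma\ne0$. Denote the samples by $z_1,\dots,z_m$.

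**Part (a).** Put $\kappa=9^{-k}/8$ and $\phi(a)=\min\{1,2|a|\}$. If $w^T\Sigma w=1$, then (7) and the Paley–Zygmund inequality give $\mathbb E\phi(\langle w,z\rangle)\ge4\kappa$. Define

$$
b=\frac\kappa4\sqrt{m/\operatorname{tr}\Sigma},\qquad
\mathcal W=\{w:w^T\Sigma w=1,\ \|w\|\le b\}.
$$

If $\mathcal W$ is nonempty, symmetrization and the contraction inequality for the $2$-Lipschitz function $\phi$ give

$$
\mathbb E\sup_{w\in\mathcal W}\Big(\mathbb E\phi(\langle w,z\rangle)-\frac1m\sum_s\phi(\langle w,z_s\rangle)\Big)
\le4b\sqrt{\operatorname{tr}\Sigma/m}=\kappa.
$$

By the bounded differences inequality, the supremum is at most $2\kappa$ with probability at least $1-e^{-2\kappa^2m}$. On this event, every $w\in\mathcal W$ satisfies

$$
2\kappa\le\frac1m\sum_s\phi(\langle w,z_s\rangle)\le2(w^T\widehat\Sigma w)^{1/2}.
$$

If instead $w^T\Sigma w=1$ and $\|w\|>b$, then $m^{-1}(\operatorname{tr}\Sigma)\|w\|^2\ge\kappa^2/16$. Homogeneity proves (a) with $K=16/\kappa^2$.

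**Part (b).** The left side is always at most $3m\operatorname{tr}\Sigma$. If $e^{-cm}>\delta/2$, then $m\le K/\delta$, and this bound suffices. Otherwise, with probability at least $1-\delta$, part (a) holds and $\operatorname{tr}\widehat\Sigma\le2\operatorname{tr}\Sigma/\delta$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\widehat\Sigma$, extended by zeros. Part (a) gives

$$
\sigma_l^2\le K\big(\lambda_{\lceil2^{l-1}\rceil}+\operatorname{tr}\Sigma/m\big),\qquad
\sigma_\infty^2\le K\big(\lambda_{2^L}+\operatorname{tr}\Sigma/m\big).
$$

The claim follows from $\sum_{l\ge0}2^l\lambda_{2^l}\le2\operatorname{tr}\widehat\Sigma$ and $2^L\le m<2^{L+1}$.

**Part (c).** Rudelson's inequality, applied in the span of the samples, states that for independent random signs $\varepsilon_s$,

$$
\mathbb E_\varepsilon\Big\|\sum_s\varepsilon_sz_sz_s^T\Big\|
\le K\sqrt{\log m}\;\max_s\|z_s\|\;\Big\|\sum_sz_sz_s^T\Big\|^{1/2}.
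$$

Put $E=\mathbb E\|\widehat\Sigma\|$ and $V=m^{-1}(\log m)\,\mathbb E\max_s\|z_s\|^2$. Symmetrization and Cauchy–Schwarz yield $E\le\|\Sigma\|+K\sqrt{VE}$, so $E\le2\|\Sigma\|+KV$. Finally, (7) with $r=2+\log m$ gives

$$
\mathbb E\max_s\|z_s\|^2\le m^{2/r}(r-1)^k\operatorname{tr}\Sigma\le K(\log m)^k\operatorname{tr}\Sigma.\qquad∎
$$

## References

B. Adcock, N. Dexter and S. Moraga. Optimal approximation of infinite-dimensional holomorphic functions II: recovery from i.i.d. pointwise samples. arXiv:2310.16940, 2023.

N. Alger, P. Chen and O. Ghattas. Tensor train construction from tensor actions, with application to compression of large high order derivative tensors. *SIAM J. Sci. Comput.*, 42, 2020.

N. Alger, B. Christierson, P. Chen and O. Ghattas. Tucker tensor train Taylor series. arXiv:2603.21141, 2026.

N. Boullé, D. Halikias, S. E. Otto and A. Townsend. Operator learning without the adjoint. arXiv:2401.17739, 2024.

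H.-J. Bungartz and M. Griebel. Sparse grids. *Acta Numerica*, 13, 2004.

A. Hinrichs, D. Krieg, E. Novak, J. Prochno and M. Ullrich. Random sections of ellipsoids and the power of random information. *Trans. Amer. Math. Soc.*, 374, 2021.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

E. C. Kızıldağ. Information-theoretic guarantees for recovering low-rank tensors from symmetric rank-one measurements. arXiv:2502.05134, 2025.

Y. Liu. Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555, 2026.

G. Lugosi and S. Mendelson. Near-optimal mean estimators with respect to general norms. *Probab. Theory Related Fields*, 175, 2019.

S. Mendelson. Learning without concentration. *J. ACM*, 62, 2015.

R. A. Meyer, W. Swartworth and D. P. Woodruff. Understanding the Kronecker matrix-vector complexity of linear algebra. arXiv:2502.08029, 2025.

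R. I. Oliveira, Z. F. Rico and P. Thompson. Robust dimension-free estimation of simple random tensors: optimal guarantees under heavy tails and adversarial contamination. arXiv:2609.00675, 2026.

M. Rudelson. Random vectors in the isotropic position. *J. Funct. Anal.*, 164, 1999.

M. Sonnleitner and M. Ullrich. On the power of iid information for linear approximation. arXiv:2310.12740, 2023.

J. F. Traub, G. W. Wasilkowski and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

J. A. Tropp, A. Yurtsever, M. Udell and V. Cevher. Practical sketching algorithms for low-rank matrix approximation. *SIAM J. Matrix Anal. Appl.*, 38, 2017.

R. Vershynin. Concentration inequalities for random tensors. *Bernoulli*, 26, 2020.
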